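# Pathwise parallel simulation of Random Walk Metropolis: the optimal speedup is $d^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how much parallel evaluations of the target can accelerate Random Walk Metropolis on $\mathbb R^d$ when the output must be the trajectory that the sequential algorithm produces from the same random numbers. Using Picard maps, Grazzi & Zanella (2025) obtained a speedup linear in the number $K$ of processors for $K$ up to order $d^{1/2}$. We add a gradient-free secant correction and extend this range to $d^{2/3}$, up to logarithmic factors. Our assumption on the target is weaker than theirs, and it holds with dimension-free constants for high-dimensional logistic regression. We then prove that the exponent $2/3$ is optimal. No algorithm with polynomially many processors can improve it, even if it may evaluate derivatives and the target is strongly log-concave with condition number close to one.

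## 1. Introduction

### 1.1. Zeroth-order Metropolis chains

Random Walk Metropolis (RWM) is the standard Markov chain Monte Carlo method for a density $\pi\propto e^{-V}$ on $\mathbb R^d$ when only values of $V$ can be computed. Its innovations $W_i=(Z_i,E_i)$ consist of independent variables $Z_i\sim\mathcal N(0,\sigma^2I_d)$ and $E_i\sim\mathrm{Exp}(1)$, and it evolves as
$$
X_{i+1}=X_i+b_iZ_i,\qquad b_i=\mathbf 1\{D(X_i,Z_i)\le E_i\},\qquad D(x,z)=V(x+z)-V(x).\tag{1}
$$
For an $L$-smooth potential we use the usual scaling $\sigma^2=h^2/(Ld)$, with $h>0$ fixed. On well-conditioned log-concave targets the chain needs about $d$ steps to mix (Andrieu et al., 2024), and each step waits for the previous evaluation of $V$.

Suppose that $V$ can be evaluated at $K$ points simultaneously, and call such a batch a *round*. We call an algorithm *pathwise* if, given $X_0$ and the innovations, it returns the solution of (1). Such an algorithm can replace a sequential implementation without changing its output. If it computes $N$ steps in $J$ rounds, its *speedup* is $N/J$.

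### 1.2. Parallel simulation of a given trajectory

The classical pathwise method is prefetching (Brockwell, 2006), which evaluates the whole accept–reject tree and gains a factor of order $\log K$. Predictive prefetching uses an approximation of the target to select branches (Strid, 2010; Angelino et al., 2014). Newton and secant iterations over trajectories have been developed by Zoltowski et al. (2025) and Tanoh & Linderman (2026). Gonzalez et al. (2025) relate the success of such iterations to the predictability of the dynamics.

The best pathwise guarantee for RWM that we know is Theorem 2 of Grazzi & Zanella (2025). They assume that $\|\nabla^2V\|\le L$ and that, for some matrix $M$,
$$
-M\|x-y\|\preccurlyeq\nabla^2V(x)-\nabla^2V(y)\preccurlyeq M\|x-y\|,\qquad \operatorname{Tr}M\le\gamma L^{3/2}d^{1/2}.\tag{2}
$$
For fixed $h\ge1$ and $K$ up to order $\{d/(1+\gamma)^2\}^{1/2}$, their Online Picard algorithm computes $N$ steps in $O\{(N/K+\log\epsilon^{-1})\log d\}$ rounds with probability $1-\epsilon$. Their experiments indicate that its speedup remains of order $d^{1/2}$ when $K=d$. They go beyond this rate only with an approximate algorithm, which is biased.

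A different problem is to sample from $\pi$ by any means. For that problem, Pozza & Zanella (2026) design new zeroth-order chains, while Anari et al. (2024) and Zhou & Sugiyama (2025) need only polylogarithmically many rounds of gradient evaluations. Dogariu (2026) proves a logarithmic lower bound. These results do not address the cost of solving (1).

### 1.3. Structure of the paper and main results

Section 2 defines the *Secant Picard algorithm*. It uses the Picard map to settle all but $\sqrt K$ decisions in a block of $K$ steps, and then resolves the remaining ones together.

Section 3 contains its analysis. Theorem 2 shows that it computes $N$ steps in $O\{(N/K+\log\epsilon^{-1})\log\log d\}$ rounds for $K$ up to $\{d/(1+\gamma)^2\}^{2/3}$, apart from a logarithmic factor. Compared with Grazzi & Zanella (2025), the range of $K$ is larger, the overhead is smaller and the assumption is weaker.

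Section 4 gives a lower bound for all algorithms. Together the two bounds show that, for fixed $\gamma>0$, the optimal pathwise speedup is $d^{2/3}$ up to logarithmic factors (Corollary 1). Section 5 lists open questions. The proofs are in the appendices.

## 2. Picard maps with a secant correction

### 2.1. The Picard map on accept–reject decisions

Consider a block of $K\ge2$ steps started at $X_0=x$, with $V(x)$ known. For $\beta=(\beta_0,\dots,\beta_{K-1})\in\{0,1\}^K$, define
$$
X_i(\beta)=x+\sum_{\ell<i}\beta_\ell Z_\ell,\qquad D_i(\beta)=D(X_i(\beta),Z_i),\qquad \Psi_i(\beta)=\mathbf 1\{D_i(\beta)\le E_i\}.
$$
The map $\Psi$ is the Picard map of Grazzi & Zanella (2025), written in terms of decisions. Computing all the $D_i(\beta)$ takes one round, because each $X_i(\beta)$ is either $x$ or an earlier proposal $X_\ell(\beta)+Z_\ell$.

Since $\Psi_i(\beta)$ depends only on $\beta_0,\dots,\beta_{i-1}$, the true decision vector $b$ is the unique fixed point of $\Psi$. For the same reason, if $\Psi(\beta)$ and $\beta$ agree before index $i$, then $\Psi(\beta)$ and $b$ agree up to and including index $i$. Any guess can therefore be verified in one round.

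### 2.2. The Secant Picard algorithm

Set
$$
p=\lceil\log_2\log_2K\rceil,\qquad s=\sqrt K,\qquad \tau=1/(40s),
$$
and let $\beta=\Psi^p(0)$ be the $p$th Picard iterate. Call step $i$ *doubtful* if $|D_i(\beta)-E_i|\le\tau$. Let $S$ consist of the first $\lfloor s\rfloor$ doubtful steps, or of all of them if there are fewer. Write
$$
S_i=\{\ell\in S:\ell<i\},\qquad \beta^\circ_i=\Psi_i(\beta)\mathbf 1(i\notin S),\qquad Y_i=X_i(\beta^\circ),\qquad Z_A=\sum_{\ell\in A}Z_\ell .
$$
If $\beta^\circ$ is correct outside $S$, then $D_i(b)$ is one of the numbers
$$
F_i(A)=D(Y_i+Z_A,Z_i),\qquad A\subseteq S_i .
$$
There are too many of these to evaluate. Let $A^*$ denote the set of the $|A|$ smallest elements of $S$. We approximate $F_i(A)$ by
$$
\hat F_i(A)=F_i(A^*)+\sum_{\ell\in A}F_i(\{\ell\})-\sum_{\ell\in A^*}F_i(\{\ell\}).\tag{3}
$$
This uses $F_i$ only on singletons and initial segments of $S_i$. For the $r$th element $i$ of $S$ there are at most $2r-1$ such sets, including the empty one. The table for all $i\in S$ therefore costs at most $2|S|^2\le2K$ evaluations of $V$.

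**Algorithm 1.** One sweep of the Secant Picard algorithm.

*Input:* $x$, $V(x)$ and $W_0,\dots,W_{K-1}$.

1. Compute $\beta=\Psi^p(0)$. ($p$ rounds)
2. Compute all $D_i(\beta)$, and form $S$ and $\beta^\circ$. (One round)
3. For each $i\in S$, compute $F_i$ on the singletons and initial segments of $S_i$. (Two rounds)
4. For $i=0,\dots,K-1$, set $\hat b_i=\beta_i^\circ$ if $i\notin S$. Otherwise set $\hat b_i=\mathbf 1\{\hat F_i(A)\le E_i\}$, where $A=\{\ell\in S_i:\hat b_\ell=1\}$. (No evaluations)
5. Compute $\Psi(\hat b)$. Let $\nu-1$ be the first index at which it differs from $\hat b$, with $\nu=K$ if there is none. (One round)

*Output:* the first $\nu$ steps of the trajectory with decisions $\Psi(\hat b)$.

The next sweep starts from $X_\nu$, whose potential is known, and uses $W_\nu,\dots,W_{\nu+K-1}$. By Section 2.1, the output equals the solution of (1) for every target and every realization of the innovations. The algorithm needs no information about the smoothness of $V$. Its sequential part, line 4, takes $O(K)$ scalar operations.

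## 3. Complexity results

### 3.1. Assumption on the target

Let $\Delta$ denote the Laplacian, and put
$$
\omega(v)=\sup_x\|\nabla V(x+v)-\nabla V(x)-\nabla^2V(x)v\|.
$$

**Assumption 1.** The potential $V$ is twice continuously differentiable and $\|\nabla^2V\|\le L$. For some $\gamma\ge0$, all $x,y\in\mathbb R^d$ and all $t>0$,
$$
|\Delta V(x)-\Delta V(y)|\le\gamma L^{3/2}d^{1/2}\|x-y\|,\qquad \mathbb E\,\omega(t\zeta)\le\gamma L^{3/2}d^{1/2}t^2,
$$
where $\zeta\sim\mathcal N(0,I_d)$.

No convexity is required. Appendix A shows that $L$-smoothness and (2) imply Assumption 1 with the same $\gamma$.

The weakening matters for logistic regression with $n\asymp d$ observations and covariates drawn from $\mathcal N(0,I_d/d)$. For that model, Grazzi & Zanella (2025, Appendix A) verify (2) with $\gamma\asymp d^{1/2}$, and with this value their theorem allows only a bounded number of processors. Assumption 1 holds with $\gamma=O(1)$.

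### 3.2. Main results

**Theorem 1 (Probability of a correct sweep).** *For each $h>0$ there is $c_h>0$ with the following property. Suppose that Assumption 1 holds, that $K\ge2$, and that*
$$
K^{3/2}\log K\le c_h\,\frac{d}{(1+\gamma)^2}.\tag{4}
$$
*Then $\mathbb P(\hat b=b)\ge1/2$ for every starting point $x$.*

The bound is uniform in $x$, so it can be applied to successive sweeps.

**Theorem 2 (Round complexity).** *Under the conditions of Theorem 1, for all $N\in\mathbb N$, $\epsilon\in(0,1)$ and $X_0\in\mathbb R^d$, the Secant Picard algorithm computes $X_1,\dots,X_N$ within*
$$
J=1+\big(\lceil\log_2\log_2K\rceil+4\big)\,\big\lceil\max\{4N/K,\ 8\log(1/\epsilon)\}\big\rceil
$$
*rounds of $K$ evaluations of $V$, with probability at least $1-\epsilon$.*

**Remark 1.** Suppose also that $\nabla^2V\succcurlyeq mI_d$ and that $\gamma$ is fixed. Corollary 2 of Grazzi & Zanella (2025) combines their theorem with the mixing bound of Andrieu et al. (2024), and runs RWM to equilibrium in $(L/m)d^{1/2}$ rounds, up to logarithms. Substituting Theorem 2 gives $(L/m)d^{1/3}$.

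### 3.3. Comparison with the uncorrected Picard map

We explain the exponent informally, taking $L=1$ and ignoring constants and logarithms. After a few Picard iterations, about $m=K^2/d$ decisions are wrong. The uncorrected map needs $m\le1$, which gives $K\le d^{1/2}$.

For larger $K$, the wrong decisions displace the state by $\sqrt m$ and change each $D_i$ by $K/d$. They are therefore confined to an identifiable set of about $m$ steps. Measuring all pairwise interactions in this set costs $m^2$ evaluations. The remaining error in $D_i$ is of order $m/d$, so the sweep succeeds when $Km/d\le1$. Both $m^2\le K$ and $Km/d\le1$ reduce to $K\le d^{2/3}$.

The condition $|A^*|=|A|$ in (3) is important. The mean of $D(x,Z)$ is a local average of $\Delta V$, which is only assumed to be Lipschitz and so cannot be linearized accurately. Comparing two sums with the same number of Gaussian terms cancels its systematic contribution.

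## 4. A lower bound for all parallel algorithms

We now consider arbitrary randomized algorithms. An algorithm receives $X_0$ and all the innovations in advance, and may compute without restriction between rounds. A query at $x$ returns $V(x)$ and all derivatives of $V$ at $x$.

For $R\ge2$, let $\mathcal V_R$ be the class of potentials
$$
V(x)=\tfrac12\|x\|^2+\phi(x),\qquad \phi\in C^\infty,\qquad \sup_x\|\nabla^r\phi(x)\|\le R^{-r}\quad(r=0,1,2,3),
$$
where the norms are operator norms. Their Hessians have eigenvalues in $[1-R^{-2},1+R^{-2}]$. They satisfy (2) with $L=2$, $M=R^{-3}I_d$ and $\gamma=d^{1/2}R^{-3}$.

**Theorem 3 (Lower bound).** *Fix $h>0$ and $q\in\mathbb N$. There is a sequence $\epsilon_d$, decaying faster than every power of $d$, for which the following holds. Let $\log^6d\le R\le d^{1/4}$, $K,N\le d^q$, $\sigma^2=h^2/(2d)$ and $X_0\sim\mathcal N(0,I_d)$. If an algorithm uses $J$ rounds of $K$ queries, where*
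$$
J+1\le\frac{N}{R\,d^{1/2}\log^8d},
$$
*then for some $V\in\mathcal V_R$ it outputs $X_N$ with probability at most $\epsilon_d$.*

The idea is as follows. An unexplored part of $\phi$ changes $D_i$ by about $1/(R\sqrt d)$, and so reverses a decision within about $R\sqrt d$ steps. One reversal causes about $t^2/d$ others in the next $t$ steps. After a further $R\sqrt d$ steps the chain has been displaced by more than $R$, and it is again in an unexplored region.

**Corollary 1 (Optimal pathwise speedup).** *Fix $h,\gamma,L>0$ and $q\in\mathbb N$, and let $d\le N\le d^q$. Let $J^\star$ be the least number of rounds in which some algorithm with $d^q$ processors computes $X_1,\dots,X_N$ with probability at least $1/2$, for every $X_0$ and every target satisfying Assumption 1. For large $d$,*
$$
c\,\frac{d^{2/3}}{\log d}\le\frac N{J^\star}\le C\,d^{2/3}\log^8d ,
$$
*where $c,C>0$ depend only on $h$ and $\gamma$. The same bounds hold for the class of $L$-smooth targets satisfying (2).*

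The left inequality is Theorem 2 with $K\asymp(d/\log d)^{2/3}$. The right one is Theorem 3 with $R=(d^{1/2}/\gamma)^{1/3}$, after rescaling to $L=2$.

**Remark 2.** Take $R=\log^6d$ in Theorem 3. Under smoothness and strong convexity alone, the pathwise speedup is then at most of order $d^{1/2}\log^{14}d$. Some further regularity is thus necessary to improve on the exponent $1/2$.

**Remark 3.** Theorem 3 concerns the trajectory defined by given innovations. It does not restrict algorithms that only reproduce a distribution. Indeed, targets in $\mathcal V_R$ are easy to sample by rejection from a Gaussian.

## 5. Extensions

Three questions remain open. First, our bounds match in $d$ but not in $\gamma$. For $1\le\gamma\ll d^{1/2}$, they place the optimal speedup between $d^{2/3}\gamma^{-4/3}$ and $d^{2/3}\gamma^{-1/3}$, up to logarithms. Second, bounds on higher derivatives might allow higher-order versions of (3) to exceed $d^{2/3}$. Third, Algorithm 1 also applies to Metropolis within Gibbs, but our analysis uses independent Gaussian proposals. We have not optimized the constants or tested the algorithm numerically.

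## References

Anari, N., Chewi, S. & Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. *Proc. COLT*.

Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Angelino, E., Kohler, E., Waterland, A., Seltzer, M. & Adams, R. P. (2014). Accelerating MCMC via parallel predictive prefetching. arXiv:1403.7265.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brockwell, A. E. (2006). Parallel Markov chain Monte Carlo simulation by pre-fetching. *J. Comput. Graph. Statist.* 15.

Datar, M., Immorlica, N., Indyk, P. & Mirrokni, V. S. (2004). Locality-sensitive hashing scheme based on $p$-stable distributions. *Proc. SoCG*.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

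Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.

Gonzalez, X., Kozachkov, L., Zoltowski, D. M., Clarkson, K. L. & Linderman, S. W. (2025). Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.

Grazzi, S. & Zanella, G. (2025). Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.

Pozza, F. & Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.

Strid, I. (2010). Efficient parallelisation of Metropolis–Hastings algorithms using a prefetching approach. *Comput. Statist. Data Anal.* 54.

Tanoh, I. C. & Linderman, S. W. (2026). Parallel Broyden methods for efficiently evaluating nonlinear state space models. arXiv:2611.13523.

Zhou, H. & Sugiyama, M. (2025). Parallel simulation for log-concave sampling and score-based diffusion models. arXiv:2412.07435.

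Zoltowski, D. M., Wu, S., Gonzalez, X., Kozachkov, L. & Linderman, S. W. (2025). Parallelizing MCMC across the sequence length. arXiv:2508.18413.

## Appendix A. Verifying Assumption 1

*Condition (2).* Taking traces in (2) gives the bound on $\Delta V$. For fixed $v$, the function
$$
x\mapsto V(x+v)-V(x)-\langle\nabla V(x),v\rangle=\int_0^1(1-u)\,v^\top\nabla^2V(x+uv)\,v\,\mathrm du
$$
is $(v^\top Mv/2)$-Lipschitz by (2). Its gradient is the vector in the definition of $\omega$. Hence $\omega(v)\le v^\top Mv/2$ and $\mathbb E\,\omega(t\zeta)\le t^2\operatorname{Tr}(M)/2$.

*Regression models.* Let $V$ be $L$-smooth and equal to a quadratic plus $\sum_{j=1}^nf_j(\langle a_j,x\rangle)$, where $|f_j'''|\le\kappa$ and $\|a_j\|\le r$. Let $\mathsf A$ be the matrix with rows $a_j$. Then $\nabla\Delta V=\sum_jf_j'''\|a_j\|^2a_j$, so
$$
\|\nabla\Delta V\|\le\kappa\|\mathsf A\|r^2\sqrt n .
$$
Taylor's theorem gives $\omega(v)\le\frac\kappa2\|\mathsf A\|(\sum_j\langle a_j,v\rangle^4)^{1/2}$. By Jensen's inequality,
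$$
\mathbb E\,\omega(t\zeta)\le\tfrac\kappa2\|\mathsf A\|r^2\sqrt{3n}\,t^2 .
$$
Thus Assumption 1 holds with $\gamma=\kappa\|\mathsf A\|r^2(n/d)^{1/2}L^{-3/2}$.

For logistic regression with a standard Gaussian prior, $\kappa\le1$ and $L\ge1$. If the $a_j$ are independent $\mathcal N(0,I_d/d)$ and $n=O(d)$, then $\|\mathsf A\|$ and $r$ are $O(1)$ with probability tending to one. Hence $\gamma=O(1)$.

## Appendix B. Proofs for the Secant Picard algorithm

### B.1. Background lemmas

We use three standard Gaussian facts. For (G1) and (G3), see Boucheron et al. (2013, Chapters 3, 5 and 13). For (G2), see Davidson & Szarek (2001, Theorem II.13).

**(G1)** Let $Z\sim\mathcal N(0,\sigma^2I_n)$. If $f$ is $\ell$-Lipschitz, then $\mathbb P\{|f(Z)-\mathbb Ef(Z)|>u\sigma\ell\}\le2e^{-u^2/2}$. If $f$ is $C^1$, then $\operatorname{var}f(Z)\le\sigma^2\mathbb E\|\nabla f(Z)\|^2$.

**(G2)** With probability at least $1-2e^{-u^2/2}$, all singular values of a standard Gaussian $n\times m$ matrix, $m\le n$, are within $\sqrt m+u$ of $\sqrt n$.

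**(G3)** Consider a continuous centred Gaussian process indexed by $\{(x,v)\in\mathbb R^{2d}:\|x\|\le4\sqrt d,\ \|v\|=1\}$, with $d\ge2$. Suppose that its standard deviations are at most $\varsigma$, and that those of its increments are at most $\varsigma(\|x-x'\|+\|v-v'\|)$. By Dudley's entropy bound and Borell's inequality, its absolute supremum is at most $C\varsigma(d\log d)^{1/2}$ with probability at least $1-2e^{-d}$.

Since the exponential density is at most one, we also have
$$
\mathbb P\big[\mathbf 1(t\le E_i)\ne\mathbf 1(t'\le E_i)\big]\le|t-t'|,\qquad t,t'\in\mathbb R.\tag{5}
$$

Both main proofs need to remove the dependence of a trajectory on some of the randomness. They do so by placing it in a short list of trajectories that does not involve that randomness. Call a decision $\beta\in\{0,1\}$ at step $i$ *$\delta$-consistent* with a threshold $t$ if $\beta=\mathbf 1(t\le E_i)$ or $|t-E_i|\le\delta$.

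**Lemma 1.** *Suppose that one or two decisions are made at each of $n$ steps. Each has a threshold determined by the decisions at earlier steps and by random variables independent of $(E_i)$. Then the expected number of decision sequences that are $\delta$-consistent throughout is at most $e^{12\delta n}$.*

*Proof.* Condition on the variables that define the thresholds. A consistent sequence up to step $i-1$ has exactly one consistent extension, unless $E_i$ is within $\delta$ of one of its thresholds. This happens with conditional probability at most $4\delta$, and there are then at most four extensions. Each step therefore multiplies the expected number by at most $1+12\delta$. ∎

### B.2. Accuracy of a sweep: key lemmas

The rescaling $x\mapsto\sqrt L\,x$ preserves $h$ and $\gamma$, so we take $L=1$. In this appendix $c$ and $C$ depend only on $h$. Put
$$
\Lambda(x)=\mathbb E\,D(x,Z),\qquad\lambda=\tfrac12\sigma^2\gamma\sqrt d,\qquad\theta=\sigma+\lambda,\qquad\eta=\frac{(1+\gamma)^2K^{3/2}\log K}{d}.
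$$
We assume $\eta\le1/2$, which implies $K\le d$. Note that $d\ge1/\eta$ and
$$
\theta^2K^{3/2}\log K\le C\eta.\tag{6}
$$
Let $\mathcal F_i$ be generated by $W_0,\dots,W_{i-1}$. The event $\{i\in S\}$ is $\mathcal F_{i+1}$-measurable. So are the $i$th entries of $b$, $\beta^\circ$, $\hat b$ and every Picard iterate.

**Lemma 2.** *The function $\Lambda$ is $\lambda$-Lipschitz. For all $x,y$ and $u\ge1$,*
$$
\mathbb E|D(x,Z)-D(y,Z)|\le\theta\|x-y\|,\qquad\mathbb P\{|D(x,Z)-D(y,Z)|>u\theta\|x-y\|\}\le2e^{-u^2/2}.
$$

*Proof.* The heat equation gives $\Lambda(x)=\frac12\int_0^{\sigma^2}\mathbb E\,\Delta V(x+\sqrt t\,\zeta)\,\mathrm dt$, which proves the first claim. The function $z\mapsto D(x,z)-D(y,z)$ is $\|x-y\|$-Lipschitz, and its mean is $\Lambda(x)-\Lambda(y)$. Now apply (G1). ∎

The square-root recursion in the next proof is that of Grazzi & Zanella (2025, Theorem 1).

**Lemma 3.** *If $\eta$ is small enough, then with probability at least $4/5$ both of the following hold:*

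*(a) $\beta^\circ_i=b_i$ for all $i\notin S$;*

*(b) for every $i$, the decision $\beta_i^\circ$ is $3\tau$-consistent with $D_i(\beta^\circ)$.*

*Proof.* Let $O_i\in\mathcal F_i$ be the event that the matrix $(Z_0,\dots,Z_{i-1})$ has norm at most $3h$. These events decrease with $i$, and $\mathbb P(O_K^c)\le2e^{-d/2}$ by (G2). Write $\beta^{(j)}=\Psi^j(0)$ and
$$
e_j=\sum_{i<K}\mathbb P(\beta_i^{(j)}\ne b_i,\ O_i).
$$
By (5), Lemma 2 and Jensen's inequality,
$$
\mathbb P(\beta_i^{(j+1)}\ne b_i,\ O_i)\le\theta\,\mathbb E\big\{\|X_i(\beta^{(j)})-X_i\|\mathbf 1_{O_i}\big\}\le3h\theta\sqrt{e_j}.
$$
Let $\mu=\max\{1,(3h\theta K)^2\}$. Summing over $i$ gives $e_{j+1}/\mu\le(e_j/\mu)^{1/2}$. Since $e_0\le K$, we obtain $e_p\le\mu K^{2^{-p}}\le2\mu$. Also $\mu\le Cs$ by (6).

The expected number of doubtful steps is at most $2\tau K=s/20$, because $E_i$ is independent of $D_i(\beta)$. By Markov's inequality, the following therefore hold outside an event of probability $1/10+2e^{-d/2}$:

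- the event $O_K$ occurs;
- $\beta$ and $b$ differ in at most $40\mu$ places;
- $S$ contains every doubtful step.

Choose $C_1$, depending only on $h$, with $C_1\sqrt s\ge3h\max(40\mu,s)^{1/2}$. Put $u=\tau/(C_1\theta\sqrt s)$, so that $u^2\ge c\eta^{-1}\log K$ by (6). Apply Lemma 2 conditionally on each $\mathcal F_i$. Outside an event of probability $4Ke^{-u^2/2}$, for all $i$ and both $\beta'\in\{\beta,\beta^\circ\}$,
$$
\|X_i(\beta')-X_i\|\le C_1\sqrt s\quad\Longrightarrow\quad|D_i(\beta')-D_i(b)|\le\tau.\tag{7}
$$
For small $\eta$, the excluded events have total probability at most $1/5$, uniformly in $K\ge2$. We work on their complement.

The premise of (7) holds for $\beta'=\beta$. If $i\notin S$, then $|D_i(\beta)-E_i|>\tau$, and so $\Psi_i(\beta)=b_i$. This proves (a).

By (a), $\beta^\circ$ and $b$ differ in at most $s$ places, so the premise of (7) also holds for $\beta'=\beta^\circ$. For $i\notin S$, the decision $\beta_i^\circ=\mathbf 1\{D_i(b)\le E_i\}$ is then $\tau$-consistent with $D_i(\beta^\circ)$. For $i\in S$, the triangle inequality gives $|D_i(\beta^\circ)-E_i|\le3\tau$. This proves (b). ∎

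For a set $A$ of steps and a function $f$ on $\mathbb R^d$, define
$$
\Gamma_Af(y)=f(y+Z_A)-\sum_{\ell\in A}f(y+Z_\ell)+(|A|-1)f(y),\qquad\Omega_A=\omega(Z_A)+\sum_{\ell\in A}\omega(Z_\ell).
$$
The terms $\nabla^2V(y)Z_A$ and $\sum_{\ell\in A}\nabla^2V(y)Z_\ell$ are equal, so
$$
\sup_y\|\nabla\Gamma_AV(y)\|\le\Omega_A.\tag{8}
$$

**Lemma 4.** *Outside an event of probability $1/20$, property (b) of Lemma 3 implies that, for all $i<K$ and $A\subseteq S$,*
$$
|\Gamma_A\Lambda(Y_i)-\Gamma_{A^*}\Lambda(Y_i)|+\sigma(\Omega_A+\Omega_{A^*})\le C_2\,\theta\sigma s\sqrt{\log K},\tag{9}
$$
*where $C_2$ is an absolute constant.*

*Proof.* Fix a deterministic set $A$ with $|A|\le s$. There are at most $(K+1)^s\le K^{2s}$ such sets. We apply (G1) with $u=5(s\log K)^{1/2}$.

The function $\omega$ is $2$-Lipschitz, so $\Omega_A$ is a $4\sqrt s$-Lipschitz function of $(Z_\ell)_{\ell\in A}$. By Assumption 1, $\mathbb E\,\Omega_A\le2s\sigma^2\gamma\sqrt d=4\lambda s$. Hence, except with probability $2K^{-25s/2}$,
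$$
\Omega_A\le4\lambda s+20\sigma s\sqrt{\log K}.\tag{10}
$$

For fixed $y$, the variable $\Gamma_A\Lambda(y)$ is a $2\lambda\sqrt s$-Lipschitz function of $(Z_\ell)_{\ell\in A}$. Its mean $m_{|A|}(y)$ depends on $A$ only through $|A|$. Hence, except with probability $2K^{-25s/2}$,
$$
|\Gamma_A\Lambda(y)-m_{|A|}(y)|\le10\lambda\sigma s\sqrt{\log K}.\tag{11}
$$

We need (11) at the random points $Y_i$. Let $\mathcal L_A$ be the set of $\beta'\in\{0,1\}^K$ that vanish on $A$ and for which $\beta'_i$ is $3\tau$-consistent with $D_i(\beta')$ at every $i\notin A$. The set $\mathcal L_A$ and the points $X_i(\beta')$, $\beta'\in\mathcal L_A$, depend only on $(W_\ell)_{\ell\notin A}$. By Lemma 1,
$$
\mathbb E|\mathcal L_A|\le e^{36\tau K}\le e^s\le K^{3s/2}.
$$
Condition on $(W_\ell)_{\ell\notin A}$ and apply (11) at these points. A union bound over $A$ shows that (10), or (11) at one of the points, fails with probability at most
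$$
K^{2s}\,(1+K\cdot K^{3s/2})\,2K^{-25s/2}\le4K^{-8s}\le1/20.
$$

Under property (b), $\beta^\circ\in\mathcal L_A$ for every $A\subseteq S$. So (10) and (11) hold at $y=Y_i$ for both $A$ and $A^*$. Since $|A|=|A^*|$, the two means cancel, and (9) follows. ∎

### B.3. Proof of Theorem 1

Let $A_i=\{\ell\in S_i:b_\ell=1\}$. The sets $A_i$ and $A_i^*$ and the point $Y_i$ are $\mathcal F_i$-measurable. For $A\subseteq S_i$,
$$
F_i(A)-\sum_{\ell\in A}F_i(\{\ell\})+(|A|-1)F_i(\emptyset)=\Gamma_AV(Y_i+Z_i)-\Gamma_AV(Y_i).
$$
Subtracting this identity for $A_i^*$ from the one for $A_i$ gives
$$
F_i(A_i)-\hat F_i(A_i)=f_i(Y_i+Z_i)-f_i(Y_i),\qquad f_i=\Gamma_{A_i}V-\Gamma_{A_i^*}V .
$$
Given $\mathcal F_i$, the right side has mean $\Gamma_{A_i}\Lambda(Y_i)-\Gamma_{A_i^*}\Lambda(Y_i)$. By (8) and (G1), its conditional standard deviation is at most $\sigma(\Omega_{A_i}+\Omega_{A_i^*})$.

Let $\mathcal E_i\in\mathcal F_i$ be the event that (9) holds for this $i$ and $A=A_i$. The variable $E_i$ is independent of $(\mathcal F_i,Z_i)$. By (5) and (6),
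$$
\sum_{i<K}\mathbb P\big[\mathcal E_i,\ \mathbf 1\{F_i(A_i)\le E_i\}\ne\mathbf 1\{\hat F_i(A_i)\le E_i\}\big]\le C_2K\theta\sigma s\sqrt{\log K}\le C\eta.
$$
Choose $c_h$ so small that this is at most $1/4$ and Lemma 3 applies. By Lemmas 3 and 4, with probability at least $1-1/5-1/20-1/4=1/2$, property (a) holds and the two indicators agree for every $i$.

On this event we show by induction that $\hat b_i=b_i$. For $i\notin S$ this is (a). For $i\in S$, the induction hypothesis shows that line 4 of Algorithm 1 uses $A=A_i$. By (a), $X_i=Y_i+Z_{A_i}$, and therefore $\hat b_i=\mathbf 1\{F_i(A_i)\le E_i\}=b_i$. ∎

### B.4. Proof of Theorem 2

The first index at which $\Psi(\hat b)$ and $\hat b$ differ is also the first at which $b$ and $\hat b$ differ. Both $b_i$ and $\hat b_i$ are $\mathcal F_{i+1}$-measurable, so $\nu$ is a stopping time for $(\mathcal F_i)$. Thus $W_\nu,W_{\nu+1},\dots$ are independent of $\mathcal F_\nu$ and have their original law, even though the sweep has inspected some of them.

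The next sweep retains only $X_\nu$ and $V(X_\nu)$. By Theorem 1, each sweep therefore advances by $K$ steps with probability at least $1/2$, given the advances of the earlier sweeps.

Let $n=\lceil\max\{4N/K,8\log(1/\epsilon)\}\rceil$. The number of full advances in $n$ sweeps stochastically dominates a $\mathrm{Bin}(n,1/2)$ variable. By Hoeffding's inequality, it is at least $n/4\ge N/K$ except with probability $e^{-n/8}\le\epsilon$. Each sweep uses at most $p+4$ rounds, and one further round computes $V(X_0)$. ∎

## Appendix C. Proof of the lower bound

We rename $h/\sqrt2$ as $h$, so that $\sigma^2=h^2/d$. Constants depend only on $h$ and $q$, and $d$ is large. A quantity is *negligible* if it is $O(d^{-n})$ for every $n$, uniformly in $R$, $N$, $K$ and all time indices. A union of polynomially many events of negligible probability has negligible probability. Set
$$
k=\lceil\log d\rceil,\quad B=d^{2q+18},\quad a=d^{-1/2}\log^{-5}d,\quad g_0=R^{-1}\log^{-11/2}d,\quad w=\lfloor\tfrac12R\sqrt d\,\log^8d\rfloor .
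$$

The potential below is built from randomly projected grids, an idea taken from locality-sensitive hashing (Datar et al., 2004). The final induction over rounds follows the pattern of parallel oracle lower bounds that goes back to Nemirovski (1994).

### C.1. A random potential

Let $\chi_0(u)=\exp\{-1/(4-u^2)\}\mathbf 1(|u|<2)$ and $\chi(u)=\chi_0(u)\{\sum_{n\in\mathbb Z}\chi_0(u-n)^2\}^{-1/2}$. For all $u$,
$$
\sum_n\chi(u-n)^2=1,\qquad\sum_n\chi(u-n)\chi'(u-n)=0,\qquad\sum_n\chi'(u-n)^2\ge c.\tag{12}
$$
To check the last claim, suppose that the sum vanishes at $u$. Then $(\log\chi_0)'$ takes the same value at all points $u-n\in(-2,2)$, which contradicts the strict concavity of $\log\chi_0$. Continuity and periodicity give a uniform bound.

Put $\psi(u)=\prod_{m=1}^k\chi(u_m)$ for $u\in\mathbb R^k$. Let $G=(G_1,\dots,G_B)$ consist of $k\times d$ matrices whose rows are independent and uniform on the sphere of radius $\sqrt d$. Let $\xi=(\xi_{j,n})$, for $j\le B$ and $n\in\mathbb Z^k$, be independent standard Gaussians. We take $G$, $\xi$, $X_0$ and $W=(W_i)_{i\ge0}$ to be independent.

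Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[0,9]$ and $0$ on $[16,\infty)$. Define
$$
\phi_0(x)=\frac a{\sqrt B}\sum_{j,n}\xi_{j,n}\,\psi\Big(\frac{G_jx}R-n\Big),\qquad V(x)=\tfrac12\|x\|^2+\kappa(\|x\|^2/d)\,\phi_0(x).
$$
Given $G$, the answer to a query at $x$ depends only on the coefficients indexed by
$$
I(x)=\{(j,n):\|G_jx/R-n\|_\infty\le2\}.
$$
This set is non-empty and has at most $5^kB\le d^2B$ elements.

**Lemma 5.** *Outside an event of negligible probability:*

*(i) conditionally on $G$, the vector $\nabla\phi_0(x)$ is Gaussian with covariance at least $c(a/R)^2I_d$, for every $x$;*

*(ii) $V\in\mathcal V_R$, and $|\xi_{j,n}|\le d$ whenever $\|n\|_\infty\le5d$;*

*(iii) $\|X_i\|\le2\sqrt d$ and $\|Z_i\|\le2h$ for all $i\le N$.*

*Proof.* Let $\alpha$ range over the $Bk$ rows of the matrices. The entries of $\alpha^{\otimes2}$ and $\alpha^{\otimes8}$ are bounded by $d^4$. By Hoeffding's inequality, all their averages are within $d^{-4}/2$ of their means, except with negligible probability. A unit vector $v$ satisfies $\|v\|_1^8\le d^4$, $\mathbb E\langle\alpha,v\rangle^2=1$ and $\mathbb E\langle\alpha,v\rangle^8\le105$. Hence, for all unit $v$,
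$$
\frac1{Bk}\sum_\alpha\langle\alpha,v\rangle^2\ge\frac12,\qquad\frac1B\sum_j\|G_jv\|_1^8\le\frac{k^7}B\sum_\alpha\langle\alpha,v\rangle^8\le106k^8.\tag{13}
$$
Condition on such a $G$. By (12), $\sum_n\nabla\psi(u-n)\nabla\psi(u-n)^\top\succcurlyeq cI_k$. With the first bound in (13), this gives (i).

By the first identity in (12), every partial derivative $\partial\psi$ of order at most four satisfies $\sum_n\{\partial\psi(u-n)\}^2\le C$. For $r\le4$ and unit vectors $v_1,\dots,v_r$, the inequalities of Minkowski and Hölder then give
$$
\operatorname{var}\{\partial_{v_1}\cdots\partial_{v_r}\phi_0(x)\}\le\frac{Ca^2}{R^{2r}B}\sum_j\prod_{m\le r}\|G_jv_m\|_1^2\le\frac{Ca^2k^8}{R^{2r}}.
$$
For $r\le3$, fact (G3) thus applies to $R^r\partial_v^r\phi_0(x)$ with $\varsigma=Cak^4$. By polarization, except with negligible probability,
$$
\sup_{\|x\|\le4\sqrt d}R^r\|\nabla^r\phi_0(x)\|\le Cak^4(d\log d)^{1/2}=O(\log^{-1/2}d).
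$$
The $r$th derivative of $\kappa(\|x\|^2/d)$ has norm $O(d^{-r/2})=O(R^{-r})$. Leibniz's rule now gives $V\in\mathcal V_R$. The bound on the coefficients is a union bound over $e^{O(\log^2d)}$ Gaussians. This proves (ii).

For $V\in\mathcal V_R$, the density of $\pi$ with respect to $\mathcal N(0,I_d)$ lies in $[e^{-2},e^2]$. Since $\pi$ is invariant, the law of each $X_i$ is at most $e^2\pi\le e^4\mathcal N(0,I_d)$. Gaussian tail bounds give (iii). ∎

### C.2. Separation of two chains: key lemmas

**Lemma 6.** *Let $V,V'\in\mathcal V_R$ and $\|x\|,\|x'\|\le2\sqrt d$. Let $b$ and $b'$ be the decisions made from $(V,x)$ and $(V',x')$ with the same innovation, and put $g=\nabla V(x)-\nabla V'(x')$. Then $\mathbb P(b=1)\ge c$. If $\|g\|\ge g_0$, then also $\mathbb P(b\ne b')\ge c\|g\|/\sqrt d$.*

*Proof.* Let $D$ and $D'$ be the two thresholds. We have $|D-\langle x,Z\rangle-\|Z\|^2/2|\le\|Z\|/R$, and $\|Z\|^2\to h^2$ in probability. The standard deviation of $\langle x,Z\rangle$ is at most $2h$, so $\mathbb P(0\le\langle x,Z\rangle\le2h)\ge0.34$. Hence
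$$
\mathbb P(h^2/4\le D\le h^2+2h)\ge0.3,\tag{14}
$$
which proves the first claim.

Write $D-D'=\langle g,Z\rangle+\rho(Z)$. The terms $\|Z\|^2/2$ cancel, so $\|\nabla\rho(z)\|\le2R^{-2}\|z\|$. By (G1) and $R\ge\log^6d$,
$$
\operatorname{var}\rho(Z)\le4h^2\sigma^2R^{-4}\le4h^2\sigma^2\|g\|^2/\log d .
$$
Chebyshev's inequality gives
$$
\mathbb P(|D-D'|\le\sigma\|g\|/10)\le\mathbb P\{|\langle g,Z\rangle+\mathbb E\rho(Z)|\le\sigma\|g\|/5\}+o(1)\le0.2 .
$$
So, with probability at least $0.1$, the event in (14) occurs and $|D-D'|>\sigma\|g\|/10$. The interval between $D$ and $D'$ then contains a subinterval of $[0,2h^2+2h]$ of length $\min(h^2/4,\sigma\|g\|/10)$. This length is at least $c\|g\|/\sqrt d$, because $\|g\|\le5\sqrt d$. The exponential density is bounded below on $[0,2h^2+2h]$, and the second claim follows. ∎

The coefficients read at step $i$, and before time $t$, are indexed by
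$$
T_i=I(X_i)\cup I(X_i+Z_i),\qquad U_t=\bigcup_{i<t}T_i.
$$
Let $\mathcal H_t$ be generated by $G$, $X_0$, all of $W$, the set $U_t$ and the restriction of $\xi$ to $U_t$. Then $X_0,\dots,X_t$ and $T_0,\dots,T_t$ are $\mathcal H_t$-measurable. By induction on $t$, the coefficients outside $U_t$ are independent standard Gaussians given $\mathcal H_t$.

Let $\tilde\xi$ be an independent copy of $\xi$. Define $\xi^t$ to equal $\xi$ on $U_t$ and $\tilde\xi$ elsewhere. Then
$$
\xi\text{ and }\xi^t\text{ are independent and identically distributed given }\mathcal H_t.\tag{15}
$$
For the next two lemmas we fix $t\le N$, and use primes for the potential and chain built from $(G,\xi^t,X_0,W)$. The two chains agree up to time $t$, and Lemma 5 applies to both.

**Lemma 7.** *Outside an event of negligible probability, any two points $y,y'$ among $X_i$, $X_i+Z_i$, $X_i'$, $X_i'+Z_i$ $(i\le N)$ with $\|y-y'\|\ge R\log d$ satisfy $I(y)\cap I(y')=\emptyset$.*

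*Proof.* Fix $j\le B$. If $I(y)$ and $I(y')$ share an index $(j,n)$, then $\|G_j(y-y')\|_\infty\le4R$. The inner product of a row with a unit vector has density at most $C$. For deterministic points at distance at least $R\log d$, the probability of a shared index $(j,n)$ is therefore at most $(C/\log d)^k$, which is negligible.

The actual points depend on $G_j$, so we use Lemma 1. To a pair $(\beta,\beta')$ of decision sequences of length $N$ we attach thresholds, computed with all terms $(j,n)$ deleted from the potential:

- along $\beta$, and along $\beta'$ before time $t$, we use the coefficients $\xi$;
- along $\beta'$ from time $t$ on, we use $\xi$ on the indices read by the first $t$ steps of $\beta$, and $\tilde\xi$ elsewhere.

These thresholds depend only on earlier decisions and on $(X_0,(Z_i),\xi,\tilde\xi,(G_m)_{m\ne j})$. Let $\mathcal L_j$ be the set of pairs that are $(1/N)$-consistent throughout. This set and its trajectories are independent of $G_j$, and $\mathbb E|\mathcal L_j|\le e^{12}$.

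Suppose that Lemma 5(ii) holds for both potentials. Only indices with $\|n\|_\infty\le4d+2$ contribute on the support of the cutoff. Deleting the terms $(j,n)$ thus changes either potential by at most $5^kd/\sqrt B\le1/(2N)$. It changes each true threshold by at most $1/N$, so $(b,b')\in\mathcal L_j$.

A union bound over $j$, over $\mathcal L_j$ and over pairs of points gives $Be^{12}(4N+4)^2(C/\log d)^k$, which is negligible. ∎

**Lemma 8.** *For $t+2w\le i\le N$, the probability that $T_i\cap T_i'\ne\emptyset$ is negligible.*

*Proof.* Throughout the proof we discard events of negligible probability. Let $\mathcal G_u$ be generated by $G,\xi,\tilde\xi,X_0$ and $W_0,\dots,W_{u-1}$. If $y$ is $\mathcal G_u$-measurable, then except with probability $2e^{-cd}$,
$$
\Big\|y+\sum_{u\le\ell<u+w}\varepsilon_\ell Z_\ell\Big\|\ge\frac h2\|\varepsilon\|\qquad\text{for all }\varepsilon\in\mathbb R^w.\tag{16}
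$$
To see this, project onto a hyperplane orthogonal to $y$ and apply (G2), using $w=o(d)$.

*Step 1: the chain reaches unread coefficients.* Let $w\le\ell\le N$ and $u=\ell-w$. By Lemmas 5 and 6 and Azuma's inequality, at least $cw$ of the steps $u,\dots,\ell-1$ are accepted.

For each $v<u$, apply (16) with $y=X_u-X_v$ and with $y=X_u-X_v-Z_v$. It shows that $X_\ell$ is at distance at least $c\sqrt w\ge R\log d$ from both $X_v$ and $X_v+Z_v$. By Lemma 7,
$$
I(X_\ell)\cap U_{\ell-w}=\emptyset.\tag{17}
$$

*Step 2: the gradients differ.* Let $t+w\le\ell\le N$ and $g^{(\ell)}=\nabla V(X_\ell)-\nabla V'(X'_\ell)$. Condition on $\mathcal H_{\ell-w}$ and $\tilde\xi$. This determines $\xi^t$, and hence $\nabla V'(X'_\ell)$. It leaves at most $2^w$ possible values $x$ of $X_\ell$.

By Lemma 5(iii) and (17), we need only consider values with $\|x\|\le2\sqrt d$ and $I(x)\cap U_{\ell-w}=\emptyset$. For these, $\nabla V(x)=x+\nabla\phi_0(x)$ is conditionally Gaussian with covariance at least $c(a/R)^2I_d$. Bounding its density shows that it lies in a given ball of radius $g_0$ with probability at most
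$$
\{Cg_0R/(a\sqrt d)\}^d=(C\log^{-1/2}d)^d\le4^{-d}.
$$
Since $2^w4^{-d}$ is negligible, we may assume that $\|g^{(\ell)}\|\ge g_0$.

*Step 3: disagreements multiply.* Let $u=i-w\ge t+w$. For $u\le\ell\le i$, let $H_\ell$ count the steps $v\in[u,\ell)$ with $b_v\ne b_v'$. Applying (16) with $y=X_u-X_u'$ gives
$$
\|X_\ell-X'_\ell\|\ge\tfrac h2\sqrt{H_\ell}.\tag{18}
$$
Call a time $\ell\in[u,i)$ *regular* if $V,V'\in\mathcal V_R$, both states have norm at most $2\sqrt d$, and
$$
\|g^{(\ell)}\|\ge\max\{g_0,\tfrac h4\sqrt{H_\ell}\}.
$$
This event belongs to $\mathcal G_\ell$, because $V'$ is $\mathcal G_t$-measurable. We have $\|g^{(\ell)}\|\ge\|X_\ell-X_\ell'\|-2/R$. By Lemma 5, Step 2 and (18), all $w$ times are regular, except with negligible probability.

At a regular time with $H_\ell=m$, Lemma 6 shows that $H$ increases with conditional probability at least $p_m$, where
$$
p_0=cg_0/\sqrt d,\qquad p_m=c\sqrt{m/d}\quad(m\ge1).
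$$
The probability of more than $1+p_m^{-1}\log^2d$ regular times at level $m$ is therefore at most $e^{-\log^2d}$. With $m_*=\lceil R^2\log^3d\rceil$,
$$
\sum_{m<m_*}\big(1+p_m^{-1}\log^2d\big)\le m_*+C\sqrt d\,(g_0^{-1}+\sqrt{m_*})\log^2d=O(R\sqrt d\,\log^{15/2}d)<w.
$$
Hence $H_i\ge m_*$, except with negligible probability. By (18), $\|X_i-X_i'\|\ge R\log d+2h$. Since $\|Z_i\|\le2h$, Lemma 7 gives $T_i\cap T_i'=\emptyset$. ∎

### C.3. Proof of Theorem 3

Let $t+2w\le i\le N$, and for each index $\iota$ put $P_\iota=\mathbb P(\iota\in T_i\mid\mathcal H_t)$. By (15),
$$
\mathbb E\sum_\iota P_\iota^2=\mathbb E|T_i\cap T_i'|\le2d^2B\,\mathbb P(T_i\cap T_i'\ne\emptyset),
$$
which is negligible by Lemma 8.

Let $Q$ be a set of at most $\bar Q$ indices that is a function of $(G,X_0,W,\xi^t)$. By (15), $Q$ and $T_i$ are independent given $\mathcal H_t$. The Cauchy–Schwarz inequality gives
$$
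\mathbb P(Q\cap T_i\ne\emptyset)\le\mathbb E\sum_{\iota\in Q}P_\iota\le\Big(\bar Q\ \mathbb E\sum_\iota P_\iota^2\Big)^{1/2}.\tag{19}
$$

Now fix the internal randomness of the algorithm, and treat its output as a single query in round $J+1$. Run it on the potential with coefficients $\xi^t$, and let $Q_r^t$ be the union of $I(x)$ over its queries $x$ in the first $r$ rounds. This set has at most $(J+1)Kd^2B$ elements, which is polynomial in $d$. By (19), outside an event of negligible probability,
$$
Q_r^{2w(r-1)}\cap T_i=\emptyset\qquad(1\le r\le J+1,\quad 2wr\le i\le N).\tag{20}
$$

We claim that (20) implies $Q_r^{N+1}=Q_r^{2w(r-1)}$ for all $r\le J+1$. For $r=1$ this holds because the first queries do not depend on the potential. Suppose that it holds for some $r\le J$. The arrays $\xi^{N+1}$ and $\xi^{2wr}$ differ only on $\bigcup_{2wr\le i\le N}T_i$, and by (20) this set does not meet $Q_r^{N+1}$. The runs on these two arrays therefore receive the same answers in the first $r$ rounds. They then make the same queries in round $r+1$, which proves the claim.

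By hypothesis $2w(J+1)\le N$. The claim and (20) give $Q_{J+1}^{N+1}\cap T_N=\emptyset$. Since $\emptyset\ne I(X_N)\subseteq T_N$, the run on $\xi^{N+1}$ does not output $X_N$. But $X_N$ is the correct answer for that run, because $\xi^{N+1}$ agrees with $\xi$ on every coefficient that the chain reads.

Finally, $(G,X_0,W,\xi^{N+1})$ has the same law as $(G,X_0,W,\xi)$. The success probability, averaged over the random potential and the algorithm's randomness, is therefore negligible. The potential is independent of $(X_0,W)$, and by Lemma 5 it belongs to $\mathcal V_R$ with probability at least $1/2$. Hence some fixed $V\in\mathcal V_R$ has negligible success probability. ∎
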